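# How Many Neighbors Must GraphSAGE Sample? The Critical Fan-Out for Clustering Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

GraphSAGE scales to large graphs by sampling a fixed number of neighbors per node and layer. It can also approximate clustering coefficients from random features, but the proof of this fact reads entire neighborhoods. We ask how much sampling that ability can withstand. On $d$-regular graphs, counting sampled triangles requires fan-out $d^{1/3}$ at any fixed depth. We show that deeper networks need polynomially fewer samples per node, and can succeed even when their sample contains no triangle. We determine the critical exponent exactly for every depth $K\ge2$ except $K=4$, where we bound it on both sides. For example, the critical fan-out is $d^{1/4}$ for three layers, $d^{1/7}$ for five, and $d^{3/31}$ for seven. As the depth grows, the critical receptive field has size $d^{5/8+O(1/K)}$.

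## 1 Introduction

Graph neural networks on large graphs rarely read a whole neighborhood. GraphSAGE, introduced by Hamilton, Ying and Leskovec [7], draws $S$ neighbors per node in each of $K$ layers. The number $S$ is called the *fan-out*. Each embedding then depends on a *receptive field* of about $S^K$ nodes.

The same paper explains how a feature-based model can learn structure. Its Theorem 1 and Corollary 2 show that random features suffice to approximate the clustering coefficient $c_v$, the fraction of pairs of neighbors of $v$ that are adjacent. However, the proof sums over all neighbors, so it does not apply to the sampled algorithm.

There is an obvious guess for the necessary fan-out. A node in a $d$-regular graph lies in at most $d^2$ triangles, and each survives sampling with probability $O((S/d)^3)$. For $S\ll d^{1/3}$, the network therefore sees none of the triangles that it is supposed to count. Adding layers changes only the constant.

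**Present work.** We show that this guess is right for two layers and wrong for every greater depth. Deeper samples contain long cycles, and the ways in which these cycles overlap can determine $c_v$. We find the fan-out at which this happens. Below it, we construct graphs with different clustering coefficients whose samples are asymptotically indistinguishable, so no choice of aggregator or width can help. Regularity is the only assumption on the graph.

## 2 Related work

Our question connects the expressive power of graph neural networks with estimation from sampled graphs.

**Random features.** Random features and node identities let networks recognize substructures and approximate invariant functions [1, 7, 13, 15]. Nerem et al. [11] study which of these abilities hold uniformly in the graph size under a Lipschitz constraint. These results use full neighborhoods. Sato et al. [12] study when sampling approximates the output of a given network. We instead fix the target and optimize over all networks.

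**Counting from samples.** The standard estimator counts sampled triangles and rescales [14]. In our setting it gives the exponent $1/3$. The closest statistical work is that of Klusowski and Wu [8], who obtain minimax rates for global motif counts under node and one-hop neighborhood sampling. Our lower bound follows their strategy of matching subgraph counts and adapts an independence argument of Erdős, Lovász and Spencer [4]. Here the sample is connected and has unboundedly many cycles, so infinitely many counts must agree. Collisions between walks and overlaps between expanded neighborhoods have previously been used to test expansion [6] and to estimate latent-variable models [2].

**Graph limits.** We normalize densities by the degree, as Frenkel [5] does, and use Levie's extension [9] of the Lovász–Szegedy compactness theorem [10]. Merging twins and using random points as coordinates are ideas from the uniqueness theorem of Borgs, Chayes and Lovász [3]. That theorem assumes that all densities are known. Our task is to work with the restricted family that a depth-$K$ sample reveals.

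## 3 Proposed method

The estimator counts larger patterns that do survive sampling and infers the triangle density from them. We first specify the model (Section 3.1) and then describe the patterns (Section 3.2).

### 3.1 Sampled networks

Let $G$ be a finite simple $d$-regular graph with target node $v$. For each node $u$ and layer $k$, let $\mathcal N_k(u)$ be a list of $S$ uniform neighbors of $u$, with all draws independent. The features $h_u^0$ are independent and uniform on $[0,1]$. A network computes

$$h_u^k=F_k\big(h_u^{k-1},\{\!\{h_{u'}^{k-1}:u'\in\mathcal N_k(u)\}\!\}\big),\qquad z_v=h_v^K .$$

The $F_k$ are arbitrary measurable maps, which may depend on $d$ and $S$. The best worst-case error is

$$R_K(d,S)=\inf_{F_1,\dots,F_K}\ \sup_{G,v}\ \mathbb E|z_v-c_v| .$$

As in Algorithm 2 of [7], put $\mathcal B^K=\{v\}$ and $\mathcal B^{k-1}=\mathcal B^k\cup\bigcup_{u\in\mathcal B^k}\mathcal N_k(u)$. The *sample* consists of the lists $\mathcal N_k(u)$ with $u\in\mathcal B^k$. Features are almost surely distinct. By encoding its inputs injectively at each layer, a network can therefore compute any function of the sample that ignores node names and the order within lists.

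### 3.2 Patterns that can be counted

A *pattern* is a finite connected simple graph $H$ with a root $o$. It has $e(H)$ edges and $n(H)$ non-root vertices. Its *density* $t(H)$ is $d^{-n(H)}$ times the number of homomorphisms $H\to G$ that send $o$ to $v$. Writing $C_\ell$ for the $\ell$-cycle through $o$, we have $t(C_3)=(1-1/d)c_v$.

For fan-out $d^{1/L}$, define the *excess*

$$\operatorname{ex}(H)=L\,n(H)-(L-1)\,e(H).$$

For connected $H$, this is $e(H)$ minus $L$ times the number of independent cycles. A pattern has *depth at most $K$* if each edge has an end within distance $K-1$ of $o$. It is *admissible* if, in addition, every subgraph containing $o$ and at least one other vertex has positive excess. These subgraphs need not be connected.

**Algorithm 1: Estimating the clustering coefficient**

*Input:* the sample, a finite family $\mathcal H$ of admissible patterns, and a tolerance $\delta$.

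1. In each $H\in\mathcal H$, orient every edge away from an end nearest to $o$.
2. Count the ways to choose an injective map $\phi$ with $\phi(o)=v$ and, for every oriented edge $xy$, an entry of $\mathcal N_{K-\operatorname{dist}(o,x)}(\phi(x))$ equal to $\phi(y)$. Call this count $Z_H$.
3. Set $\hat t(H)=d^{-n(H)}(d/S)^{e(H)}Z_H$.
4. Output the clustering coefficient of any rooted $d$-regular graph whose densities on $\mathcal H$ are within $\delta$ of these estimates. If there is none, output $0$.

Every map counted in step 2 has $\phi(x)\in\mathcal B^{K-\operatorname{dist}(o,x)}$, so only the sample is used.

## 4 Theoretical analysis

Set $\lambda_2=3$. For $K\ge3$, write $2K+3=5q+r$ with $0\le r\le4$, and set

$$\lambda_K=2K-q-\frac{\min(r,3)}3 .$$

**Theorem 1.** *Fix $K\ge2$ and $L>0$, and let $d\to\infty$.*

*(a) If $L<\lambda_K$ and $S\ge d^{1/L}$, then $R_K(d,S)\to0$. For $K=4$, we require $L<5$.*

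*(b) If $L>\lambda_K$ and $S\le d^{1/L}$, then $\liminf R_K(d,S)>0$.*

Theorem 1 gives the following critical values of $\log S/\log d$.

| Depth $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| Exponent | 1/3 | 1/4 | in [3/17, 1/5] | 1/7 | 1/9 | 3/31 | 1/12 | 3/41 | 1/15 |

Since $\lambda_{K+5}=\lambda_K+8$ for $K\ge3$, the critical receptive field $S^K$ is $d^{5/8+O(1/K)}$. For $K\ge6$, estimation can succeed with no triangle anywhere in the sample (Corollary 2).

The proofs are in the appendices. The constant $5/8$ has the following informal explanation. Let $d=S^L$ and $j=2K-L$. The descendants of a node at depth $i$ can collide about $S^{j-i}$ times with the rest of the sample. For $i<j$, these collisions reveal the node's type, meaning its approximate pattern of adjacency. The network thus learns transition probabilities between types in the first $j$ levels.

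It still needs the number of nodes of each type. A cycle reveals this scale if it is known to stay in those levels. Visible cycles have length at least about $L$, and only their first and last $j$ steps can be checked. The remaining steps may travel a distance of $(L-2j)/2$. We therefore need roughly $L-2j<2j$, which is $L<8K/5$.

Some assumption on degrees is necessary. If $v$ has just two neighbors, each of degree $d$, then $c_v$ depends on a single edge, which is sampled with probability at most $2KS/d$.

## 5 Conclusion

Depth lowers the fan-out needed to estimate a one-hop statistic, and we have determined the exact exponent at every depth $K\ge2$ but one. The case $K=4$ remains open between $3/17$ and $1/5$.

Our results concern the information in the sample. The family $\mathcal H$ comes from a compactness argument, and we give no bounds on width, running time or convergence rate. Finding an efficient estimator at the critical exponent is a natural next problem, as is allowing fan-outs of different polynomial orders in different layers.

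# Appendices

Throughout, $j=2K-L$. Implied constants may depend on $K$, $L$ and the patterns involved, but not on $G$.

## A Proof of Theorem 1(a)

The proof uses five lemmas:

- Lemma 1 estimates admissible densities.
- Lemma 2 replaces sequences of graphs by limit objects.
- Lemmas 3 and 4 align two limits that have the same admissible densities.
- Lemma 5 shows that these limits have the same triangle density.

**Lemma 1.** *If $H$ is admissible and $S\ge d^{1/L}$, then $\mathbb E(\hat t(H)-t(H))^2\to0$, uniformly over rooted $d$-regular graphs.*

*Proof.* Write $n=n(H)$ and $e=e(H)$. By connectivity there are at most $d^n$ homomorphisms, and $O(d^{n-1})$ of them are non-injective. Each injective one has $(1-O(1/S))S^e$ choices of distinct list positions, each succeeding with probability $d^{-e}$. Hence the bias tends to zero.

Two such choices are independent if they share no position. They are mutually exclusive if they require different values at a shared position. Otherwise, their common vertices and shared positions form a subgraph $H'$ with $n'$ non-root vertices and $e'\ge1$ edges. Each form of overlap accounts for $O(d^{2n-n'}S^{2e-e'})$ pairs, each succeeding with probability $d^{e'-2e}$. Its contribution to the variance of $\hat t(H)$ is

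$$O\big(d^{-n'}(d/S)^{e'}\big)=O\big(d^{-\operatorname{ex}(H')/L}\big)=o(1).\qquad\square$$

**Kernels.** A *kernel* consists of a standard $\sigma$-finite measure space $(\Omega,m)$, a symmetric function $W:\Omega^2\to[0,1]$, and a function $f:\Omega\to[0,1]$, with $\int W(x,y)\,dm(y)\le1$ and $\int f\,dm\le1$. Its density $t(H)$ is the integral over the non-root vertices, with a factor $f$ for each edge at $o$ and a factor $W$ for each other edge.

A rooted $d$-regular graph is a kernel: $m$ is counting measure divided by $d$, $W$ is adjacency, and $f$ indicates the neighbors of $v$.

Statements about kernels are understood up to null sets. A kernel is *reduced* if its rows $W(x,\cdot)\in L^2(m)$ are nonzero and pairwise distinct. Let $P$ be the integral operator of $W$, a self-adjoint contraction on $L^2(m)$. Let $W_\ell$ be the integral kernel of $P^\ell$, and put

$$f_i=P^{i-1}f,\qquad \mu_i=f_i\,m,\qquad \Omega_i=\{f_i>0\}.$$

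Then $W_\ell\le1$, $f_i\le1$ and $\mu_i(\Omega)\le1$. Call a pattern *cyclic* if each vertex lies on a cycle through $o$.

**Lemma 2.** *Every sequence of rooted regular graphs has a subsequence along which the densities of all cyclic patterns converge to those of a reduced kernel.*

*Proof.* We use [9, Theorem 3.6]. It states that a sequence of symmetric measurable functions $[0,1]^2\to[0,1]$, paired with uniformly bounded functions on $[0,1]$, has a subsequence that converges after measure-preserving relabelings. The first coordinate converges in cut norm and the second in $L^1$.

In each graph put $\omega=\sum_{i\ge1}2^{-i}f_i$. Then $\omega m$ is a probability measure, so we can represent the nodes by subintervals of $[0,1]$ with these masses. Apply the theorem to the pairs $(W,\omega+2f)$. Since $f\in\{0,1\}$ and $\omega\le1$, both $\omega$ and $f$ converge in $L^1$. In the limit, take $\Omega=\{\omega>0\}$ and $dm=dx/\omega$.

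Let $\chi_\delta$ be $0$ below $\delta$, $1$ above $2\delta$, and linear in between. Write $t_\delta$ for densities with $m$ replaced by $\chi_\delta(\omega)m$. For fixed $\delta$, the weights $\chi_\delta(\omega)/\omega$ converge boundedly in $L^1$. Replacing factors one at a time shows that $t_\delta(H)$ converges. The two integral bounds defining a kernel also pass to the limit with this cutoff, and hence hold without it.

In the limit, $t_\delta(H)\uparrow t(H)$ as $\delta\downarrow0$. In the finite graphs, suppose that a vertex of $H$ lies on a cycle whose two arcs to $o$ have lengths $a,a'$. The maps sending this vertex into $\{\omega\le2\delta\}$ contribute at most

$$\int_{\omega\le2\delta}f_af_{a'}\,dm\le2^{a+1}\delta .$$

Thus $t(H)-t_\delta(H)=O(\delta)$ uniformly for each cyclic $H$, which proves convergence.

To reduce the limit, first delete the points with zero row. They contribute nothing to cyclic patterns. Then push $m$ forward by $\iota(x)=W(x,\cdot)$. The result is $\sigma$-finite, because $\langle\iota(x),g\rangle=Pg(x)$ and each set $\{|Pg|>\varepsilon\}$ has finite measure for $g\in L^2(m)$.

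Let $E$ be conditional expectation given $\iota$. Then $P=EP=PE$, so $W(x,y)$ depends only on $\iota(x)$ and $\iota(y)$. Each vertex of a pattern carries at most one factor $f$, so replacing $f$ by $Ef$ preserves densities. The pushed-forward kernel is reduced. $\square$

**Parameters.** In Lemmas 3–5, $j>2$ is not an integer and $J=\lfloor j\rfloor\le K-1$. We assume that some integer $b$ with $1\le b\le2J-3$ satisfies one of the following:

- **(I)** $L<2J+b\le2K$.
- **(II)** $J\ge3$, $\;2J+2+b\le2K$, and $b>2K-3j$.

**Probes and cables.** A *stem* is a path starting at $o$. A *probe* is one of the following patterns with marked vertices. Integrating out its unmarked vertices gives a finite measure on the marked ones.

1. A stem of length $i\le J$ with its end marked. The measure is $\mu_i$.
2. A stem of length $i+1\le J$, where $i\ge1$, with its last two vertices marked. The measure is $\mu_i(dx)W(x,y)m(dy)$.
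3. Two stems of lengths $i,i'\le J$, whose marked ends are joined by a path of length $\ell\ge1$, where $L<i+i'+\ell\le2K$. The measure is $\mu_i(dx)W_\ell(x,y)\mu_{i'}(dy)$.
4. In case (II) only, four stems of length $J$ with marked ends $x,x',z,z'$, together with new vertices $y,y'$. Add the edges $xy$ and $x'y'$, a path of length $b$ from $y$ to $y'$, and paths of length $2(K-J)-1$ from $y$ to $z$ and from $y'$ to $z'$.

The *order* of a marked vertex is its position along its stem. Fix an integer $N>L/(j-J)$. A *cable* between distinct marked vertices $x,x'$ of order $i$ consists of $N$ new stems of length $i$, with ends $z_1,\dots,z_N$, and new paths of length $2(K-i)$ joining consecutive members of $x,z_1,\dots,z_N,x'$.

**Lemma 3.** *Every pattern formed by gluing probes at $o$ and adding cables is admissible.*

*Proof.* The depth condition follows directly from the stated lengths.

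Suppose that a new path of length $p$ is attached between existing vertices. A subgraph gains $p-L$ in excess by including the whole path. It gains a positive amount by including a nonempty proper part, since such a part has at least as many new vertices as edges. The excess condition therefore survives attaching paths longer than $L$. It also survives attaching pendant paths and gluing at $o$. This covers probes 1–3.

Probe 4 consists of a $y$–$y'$ path and two $2K$-cycles through $o$. A subgraph missing part of that path has positive excess by the preceding paragraph. The four arcs from $o$ to $y$ or $y'$ have length at most $2K-J-1<L$. Hence a subgraph containing the whole $y$–$y'$ path has excess at least that of the entire probe, which is

$$4K+b-3L=b+3j-2K>0.$$

Now add a cable to an admissible pattern. If a subgraph contains all $N+1$ joining paths, the cable contributes at least

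$$(N+1)(2K-2i)-L+N(i-L)>N(j-i)-L>0.$$

Otherwise, delete an edge of a joining path that the subgraph omits. The rest of the cable can be built from its two ends by attaching paths of length $2K-i>L$, each consisting of one joining path and one stem, followed by pendant paths. $\square$

**Lemma 4.** *Suppose that two reduced kernels agree on all admissible cyclic patterns. Use primes for the second kernel. There are measure isomorphisms $T_i:(\Omega_i,\mu_i)\to(\Omega_i',\mu_i')$, for $i\le J$, that carry every probe measure to its counterpart when $T_i$ is applied at marks of order $i$.*

*Proof.* Put $\xi_k(x)=W_k(x,\cdot)$, so that $W_{2k}(x,y)=\langle\xi_k(x),\xi_k(y)\rangle$. Almost every row of $W$ is orthogonal to $\ker P$, and $P$ is injective on $(\ker P)^\perp$. Hence $\xi_k$ is injective and nowhere zero.

Fix $i$ and write $\xi=\xi_{K-i}$. A cable of order $i$ contributes the factor

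$$U_i(x,y)=\langle\xi(x),\Sigma^N\xi(y)\rangle\in[0,1],\qquad \Sigma=\int\xi\otimes\xi\,d\mu_i .$$

Draw independent points $Y_{i1},Y_{i2},\dots$ from $\mu_i$, assigning any missing mass to an extra point with $\xi=0$. Almost surely, the vectors $\xi(Y_{in})$ have the same closed span as the support of $\xi_*\mu_i$. The operator $\Sigma$ maps this span injectively into itself. Consequently,

$$\psi_i(x)=(U_i(x,Y_{in}))_{n\ge1}$$

is almost surely injective and nowhere zero on $\Omega_i$.

Push each probe measure forward by the maps $\psi_i$. By Stone–Weierstrass, the result is determined by its integrals of monomials that are nonconstant in every marked argument. These integrals form a countable family of bounded random variables.

Each joint moment of this family is the density of a pattern. That pattern consists of the relevant probes, one stem for each $Y_{in}$ used, and one cable for each factor $U_i$. It is admissible by Lemma 3. It is cyclic because every marked vertex carries a cable. The family therefore has the same law in both kernels.

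We can thus choose the points in both kernels so that all $\psi_i,\psi_i'$ are injective and nowhere zero, and all pushed-forward measures coincide. Injective Borel maps between standard spaces have Borel inverses on their images. Take $T_i=(\psi_i')^{-1}\psi_i$. $\square$

**Lemma 5.** *The two kernels of Lemma 4 have the same density $t(C_3)$.*

*Proof.* **The maps are compatible.** Let $i<J$ and $k=K-i-1$. Since $L<2K-2$, probe 3 preserves $W_{2k}$ for every pair of orders in $\{i,i+1\}$. On $\Omega_i\cap\Omega_{i+1}$, the function

$$\Delta(x)=\xi_k'(T_ix)-\xi_k'(T_{i+1}x)$$

therefore satisfies $\langle\Delta(x),\Delta(y)\rangle=0$ for almost all pairs. This forces $\Delta=0$. Otherwise, by separability, a set of positive measure would map into a small ball on which all inner products are positive. Thus $T_i=T_{i+1}$ on $\Omega_i\cap\Omega_{i+1}$. By symmetry, they map this set onto $\Omega_i'\cap\Omega_{i+1}'$.

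**Transitions agree near the triangles.** Define

$$A_1=\Omega_1\cap\Omega_2,\qquad A_{i+1}=\{P\mathbf 1_{A_i}>0\}.$$

On $\Omega_1^2$, the function $W$ vanishes outside $A_1^2$. Hence

$$t(C_3)=\iint_{A_1^2}W\,d\mu_1\,d\mu_1 .\tag{1}$$

For the same reason, $A_1\subseteq A_2$. Induction gives $A_i\subseteq A_{i+1}$ and $A_i\subseteq\Omega_i$. It follows that $T_i=\dots=T_J$ on $A_i$. Using probe 2 inductively, $T_i$ maps $A_i$ onto $A_i'$ for $i\le J$.

Identify $\Omega_J$ with $\Omega_J'$ through $T_J$. On this set $m'=\rho m$ for a positive function $\rho$. Probes 1 and 2 give $\mu_1=\mu_1'$ on $A_1$, and

$$W'(x,y)\rho(y)=W(x,y)\qquad(x\in A_{J-1},\ y\in A_J).\tag{2}$$

A walk of positive weight and length $b\le2J-3$ between points of $A_1$ stays in $A_{J-1}$, in either kernel. Composing (2) yields

$$W_b'(x,y)\rho(y)=W_b(x,y)\qquad(x,y\in A_1).\tag{3}$$

**The functions $W_b$ and $W_b'$ agree on $A_1^2$.** In case (I), this follows from probe 3.

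In case (II), put $k=K-J$ and $\kappa=P(f_J\mathbf 1_{A_1})\,m$. This finite measure is concentrated on $A_2$ and equivalent to $m$ there. By (2), it is the same in both kernels. By probe 3, so is the operator $B:L^2(\kappa)\to L^2(\mu_J)$ given by

$$B\theta(z)=\int W_{2k-1}(z,y)\theta(y)\,d\kappa(y).$$

Let $D$ be the self-adjoint operator on $L^2(\kappa)$ with integral kernel $W_b-W_b'$. Integrating probe 4 over $x,x'\in A_1$ gives $BDB^*=0$.

Suppose that $B\theta=0$, and let $g=\theta\,d\kappa/dm\in L^2(m)$. Then $P^{2k-1}g$ vanishes on $\Omega_J$, while $Pg$ is supported on $A_3\subseteq\Omega_J$. Therefore

$$\|P^kg\|^2=\langle P^{2k-1}g,Pg\rangle=0.$$

Self-adjointness gives $Pg=0$, and hence $P^bg=0$. The same holds in the second kernel, so $D$ vanishes on $\ker B$. Its bilinear form also vanishes on $(\ker B)^\perp$, the closure of the range of $B^*$. Thus $D=0$.

**The scales agree.** Since $A_1\subseteq A_{b+1}$, we have $\int_{A_1}W_b(x,y)\,dm(x)>0$ for $y\in A_1$. Equation (3) now gives $\rho=1$ on $A_1$. Equations (1) and (2) finish the proof. $\square$

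**Proof of Theorem 1(a).** It suffices to take $L$ slightly below the stated bound. For $K=2$, the pattern $C_3$ is admissible and Lemma 1 applies. For larger $K$, the parameter assumptions hold as follows.

- If $K\in\{3,4\}$, then $J=K-1$, and $b=1$ satisfies (I).
- If $K\ge5$ and $r\in\{0,3,4\}$, then $J=2K-\lambda_K$ and $2K+3\le5J\le2K+5$. Thus $b=2K-3J$ lies in $[1,2J-3]$ and satisfies (I).
- If $K\ge5$ and $r\in\{1,2\}$, then $J=q\ge3$ and $j>q+r/3$. Thus $b=2J-3$ satisfies (II).

Fix $\varepsilon>0$. We claim that there are a finite family $\mathcal H$ of admissible cyclic patterns and a $\delta>0$ such that any two rooted regular graphs agreeing within $2\delta$ on $\mathcal H$ agree within $\varepsilon$ on $C_3$. Otherwise, take counterexamples for an exhausting sequence of families, with $\delta\to0$. Lemma 2 then gives two kernels that contradict Lemma 5.

Run Algorithm 1 with this $\mathcal H$ and $\delta$. By Lemma 1, the true graph is a candidate in step 4 with probability $1-o(1)$, uniformly. On that event the error is at most $\varepsilon d/(d-1)$, and it is always at most $1$. Since $\varepsilon$ is arbitrary, $R_K(d,S)\to0$. $\square$

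**Corollary 2.** *Let $K\ge6$, $K+2<L<\lambda_K$ and $S=\lceil d^{1/L}\rceil$. Then $R_K(d,S)\to0$, although with probability $1-o(1)$ the sampled edges contain no triangle.*

*Proof.* A sampled triangle and a shortest sampled path to it from $v$ form a pattern with one cycle and $e\le K+2$ edges. This pattern has at most $d^{e-1}$ placements, each sampled with probability at most $(2KS/d)^e$. The total is $O(S^{K+2}/d)=o(1)$. $\square$

## B Proof of Theorem 1(b)

It suffices to take $L$ slightly above $\lambda_K$. Put $J=\max(1,\lfloor j\rfloor)$. Then $L>K+1$ and $0<j<J+1$. If $K\le3$, we have $J=1$.

If $K\ge4$, we have $J=q-1$ when $r=0$, and $J=q$ otherwise. In each case $J\ge2$ and $3j+2J<2K+3$, that is,

$$L-2j>2J-3.\tag{4}$$

The proof uses three lemmas:

- Lemma 6 describes the patterns that can appear in the sample.
- Lemma 7 reduces their densities to finitely many numbers, for a special family of kernels.
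- Lemma 8 changes the triangle density while keeping those numbers fixed.

The *ball* of a pattern is the set of vertices within distance $J$ of $o$. A *thread* is a path that avoids $o$ and whose interior vertices have degree two. A pattern is *leafless* if all non-root vertices have degree at least two.

Choose an integer $n_0\ge3$ with $(n_0-1)(J+1-j)>j$, and put $M=2Kn_0$. A leafless pattern is *tame* if:

- **(T1)** after the ball is deleted, each remaining component is incident with at most $M$ edges of the pattern;
- **(T2)** when $J\ge2$, every cycle contains a thread with $2J-2$ edges; when $J=1$, no triangle contains $o$.

**Lemma 6.** *Let $F$ be a leafless pattern of depth at most $K$. Suppose that each connected subgraph containing $o$ with at most $M$ edges has nonnegative excess. Then $F$ is tame.*

*Proof.* Fix a breadth-first tree, and write $|w|$ for the depth of a vertex $w$. Call the non-tree edges *chords*. The *loop* of a chord $h$ consists of $h$ and the two tree paths from its ends to $o$. Its length $\ell(h)$, counted with multiplicity, is at most $2K$. Since $F$ is leafless, the loops cover its edges.

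Let $F_C$ be the union of the loops of a set $C$ of chords. It has $|C|$ independent cycles. The number of paths using a tree edge is one plus the sum of $\deg_{F_C}(w)-2$ over the vertices below that edge. Hence

$$\operatorname{ex}(F_C)=\sum_{h\in C}(\ell(h)-L)-\sum_{w\in F_C\setminus o}(\deg_{F_C}(w)-2)\,|w|,\qquad \ell(h)-L\le j.\tag{5}$$

By assumption, this is nonnegative when $|C|\le n_0$.

*Condition (T1).* Link two chords if their loops share a vertex outside the ball. Adding a chord linked to an earlier one adds one cycle and at most $2K-J-1$ edges. A linked set of $n_0$ chords would therefore have excess at most $j-(n_0-1)(J+1-j)<0$. So every connected class of linked chords has fewer than $n_0$ members. The edges incident with a component outside the ball are covered by the loops of one class, which proves (T1).

*Condition (T2).* For $J=1$, use $\operatorname{ex}(C_3)=3-L<0$. Suppose that $J\ge2$. Any cycle contains a chord $h$. From each end of $h$, follow the tree upward to the first vertex that is $o$ or has degree at least three in $F$, possibly the end itself. Call these vertices $w,w'$. The cycle contains the whole segment from $w$ through $h$ to $w'$, of length $\ell(h)-|w|-|w'|$.

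If $w=w'\ne o$, then (5) with $C=\{h\}$ gives $|w|\le\ell(h)-L\le j$. The segment has length at least $L-j$. Removing one edge leaves a thread of length at least $L-2j$.

Otherwise, let $s\in\{0,1,2\}$ count the non-root vertices among $w,w'$. Add at most $s$ chords to $\{h\}$ so that each of these vertices has degree at least three in $F_C$. Equation (5) gives $\ell(h)-|w|-|w'|\ge L-sj$. Removing the $2-s$ edges at $o$ again leaves a thread of length at least $L-2j$.

In both cases, (4) gives (T2). $\square$

**A family of kernels.** Fix $\eta=1/(6J)$. Take parameters $\alpha,\beta$ near $2$ and $\gamma$ near $1/2$. Put $s_c=\alpha$ for $c<J$ and $s_J=\beta$. The space $\Omega$ consists of points $1,\dots,J$, with masses $m(c)=\eta s_c$, and a finite set $\Gamma$ of total mass at most $1/2$. Set

$$f(1)=1/s_1,\qquad W(c,c+1)=1/s_{c+1}\ \ (c<J),\qquad W(J,J)=\gamma .$$

If $J\ge2$, also set $W(1,1)=1/\alpha$. The weights within $\Gamma$ and between $\Gamma$ and $J$ are arbitrary in $[0,1]$. All other values of $f$ and $W$, apart from those given by symmetry, are zero. The total mass is at most one.

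We have $\mu_1(1)=\eta$, and every nonzero transition weight $W(c,c')m(c')$ with $c<J$ equals $\eta$. Thus $\mu_i$ is supported on $\{1,\dots,i\}$ for $i\le J$. The matrix $(\mu_i(c))_{i,c\le J}$ is triangular, has diagonal entries $\eta^i$, and does not depend on $\alpha,\beta,\gamma$ or $\Gamma$.

Let $\mathcal Q$ be the finite set of isomorphism classes of pairs $(Q,p)$, where $Q$ is a connected simple graph, $p:V(Q)\to\mathbb Z_{\ge0}$ is not identically zero, and $e(Q)+\sum_xp(x)\le M$. Form the pattern $F(Q,p)$ by joining each $x\in Q$ to $o$ with $p(x)$ new paths of length $J+1$. Call these patterns *basic*. When $J\ge2$, call $C_{2J}$ and $C_{2J+1}$ basic as well.

**Lemma 7.** *Two kernels in this family that agree on all basic patterns agree on all tame patterns.*

*Proof.* We induct on the number of non-root vertices of degree at least three in a tame pattern $F$.

Suppose that none lies in the ball. Then $F$ is obtained by gluing at $o$ patterns $F(Q,p)$ and cycles of length at most $2J+1$. These are basic by (T1) and (T2), and their densities multiply.

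Otherwise, let $w$ be a nearest such vertex, at distance $a\le J$. A shortest path from $o$ to $w$ has interior vertices of degree two. Let $y_1,\dots,y_k$ be the other neighbors of $w$. None of them is $o$. Integrating out the path and $w$ gives the factor

$$\sum_{c\le a}\mu_a(c)\prod_{l=1}^kW(c,y_l).$$

Inverting the triangular matrix expresses $W(c,y)$ as a fixed linear combination of the functions $\int W(x,y)\,d\mu_i(x)$ with $i\le c$. Hence $t(F)$ is a fixed linear combination of densities $t(F')$, where each $F'$ is formed as follows. Delete $w$ and the interior of the path, and join each $y_l$ to the end of its own new stem of length at most $a$.

Each $F'$ is connected and leafless, and has fewer non-root vertices of degree at least three. Distances from $o$ do not increase, and all new vertices lie in the ball. So (T1) persists.

For $J=1$, a triangle through $o$ in $F'$ would give one in $F$. For $J\ge2$, a cycle of $F'$ uses zero, one or two new stems. It corresponds, respectively, to an unchanged cycle of $F$, a cycle using the deleted path, or a cycle through $w$ avoiding that path. The thread supplied by (T2) in $F$ cannot have $w$ in its interior. It also cannot lie in the deleted path, which has only $a-1<2J-2$ edges not incident with $o$. It therefore survives in $F'$.

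Thus every $F'$ is tame, and induction applies. $\square$

**Lemma 8.** *Two kernels in this family agree on all basic patterns and have different densities $t(C_3)$.*

*Proof.* For $(Q,p)\in\mathcal Q$, define

$$\tau(Q,p)=\sum_{\phi:V(Q)\to\Gamma}\ \prod_xm(\phi(x))\,W(J,\phi(x))^{p(x)}\prod_{xy\in E(Q)}W(\phi(x),\phi(y)).$$

We first show that the attainable vectors $\tau\in\mathbb R^{\mathcal Q}$ include an open set. For large $|\Gamma|$, the coordinates of $\tau$ are linearly independent polynomials in the masses and weights. Indeed, a monomial that is multilinear in the masses comes from an injective $\phi$ and determines $(Q,p)$.

We can therefore choose weighted sets $\Gamma_1,\dots,\Gamma_{|\mathcal Q|}$ whose vectors $\tau_i$ form a basis. Multiply the masses in $\Gamma_i$ by $u_i>0$ and take the disjoint union. Since each $Q$ is connected, the resulting vector has coordinates

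$$\sum_i u_i^{|V(Q)|}\tau_i(Q,p).$$

Its Jacobian is invertible whenever all $u_i$ are equal. Taking their common value small also meets the mass bound. The inverse function theorem gives the open set. Start from a kernel whose vector $\tau$ lies in it.

Next, we have

$$t(F(Q,p))=\eta^{J\sum_xp(x)}\,\tau(Q,p)+\Phi_{Q,p},\tag{6}$$

where $\Phi_{Q,p}$ is a continuous function of $\alpha,\beta,\gamma$ and the coordinates of $\tau$ with fewer vertices than $Q$. To see this, note that vertices in the ball cannot map into $\Gamma$. Maps sending all of $Q$ into $\Gamma$ give the first term. In any other map of nonzero weight, each component of the preimage of $\Gamma$ is smaller than $Q$, and all its outside neighbors map to $J$. Summing over its images gives a smaller coordinate of $\tau$.

Suppose that $J\ge2$. Then

$$t(C_3)=\frac{\eta^2}{\alpha},\qquad t(C_{2J})=\sum_{c\le J}\frac{\mu_J(c)^2}{\eta s_c},\qquad t(C_{2J+1})=\sum_{c,c'\le J}\mu_J(c)\mu_J(c')W(c,c').$$

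Change $\alpha$ slightly. Restore $t(C_{2J})$ by changing $\beta$, and then restore $t(C_{2J+1})$ by changing $\gamma$. Finally, use (6) to restore the other basic densities, solving for $\tau$ in order of increasing $|V(Q)|$. All changes tend to zero with the change in $\alpha$, so the new vector $\tau$ is attainable.

If $J=1$, then $t(C_3)=\eta^2\gamma$. Change $\gamma$ slightly and use (6) in the same way. $\square$

**Proof of Theorem 1(b).** We turn each kernel from Lemma 8 into a random $d$-regular graph and compare the two samples.

*The graphs.* Add an isolated point to make $m$ a probability measure. On the vertex set $\{o,1,\dots,d\}$, give each non-root vertex $u$ an independent label $x_u\sim m$. Include each edge $uu'$ with probability $W(x_u,x_{u'})$ and each edge $ou$ with probability $f(x_u)$, independently given the labels. Call this graph $G_0$. Any fixed pattern $F$ on these vertices, rooted at $o$, is contained in $G_0$ with probability $t(F)$.

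For each ordered pair $(u,y)$ of distinct non-adjacent vertices, attach to $u$ the root $u_y$ of a new $(d-1)$-ary tree of depth $K$. Take $d$ copies of the resulting graph, and join the $d$ copies of each leaf in a clique. This gives a simple $d$-regular graph $G$. Let $v$ be one copy of $o$.

All triangles at $v$ lie in its copy of $G_0$. Triangles sharing only $v$ occur independently, so $c_v$ has mean $t(C_3)$ and variance $O(1/d)$.

*The observation.* Let $\mathcal T$ be the complete $KS$-ary tree of depth $K$. Let $X:\mathcal T\to G$ be a branching random walk from $v$, in which each child moves to an independent uniform neighbor of its parent's position.

For each visited graph vertex, use the children of its first appearance in breadth-first order, if there are any, as its $K$ lists. This generates all the lists in the sample with the correct law. Features are independent and identically distributed. It therefore suffices to show that the partition of $\mathcal T$ by equal values of $X$ has asymptotically the same law for the two kernels.

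*A common source of randomness.* Let $\phi$ be a branching random walk from $o$ on the complete graph on $\{o,1,\dots,d\}$, independent of $G_0$. Along each branch, let $X$ follow $\phi$ until the first non-edge $(u,y)$ of $G_0$. At that step $X$ moves to $u_y$, and afterwards it uses fresh randomness.

With probability $1-o(1)$, the following hold:

1. The map $\phi$ is injective on edges and sends no non-root node to $o$.
2. Inside the attached trees, no step of $X$ goes to a parent and no two siblings coincide.
3. Every connected subgraph of $\phi(\mathcal T)$ that contains $o$ and has at most $M$ edges has nonnegative excess.

A union bound shows that properties 1 and 2 fail with probability $O(S^{K+1}/d+S^{2K}/d^2)$. This is $o(1)$ because $L>K+1$.

For property 3, first consider rooted subtrees of $\mathcal T$ with $e\le KM$ edges in which $c$ nodes repeat an earlier value of $\phi$. Their expected number is $O(S^ed^{-c})$, which tends to zero if $e<Lc$. So with probability $1-o(1)$, the images of all rooted subtrees with at most $KM$ edges have nonnegative excess.

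Now take a subgraph as in property 3. For each of its edges, add the image of the path in $\mathcal T$ that runs from the root through that edge. Each addition is a trail of at most $K<L$ edges with both ends already present. It either adds nothing or creates a cycle, so it cannot increase the excess. The final graph is the image of a rooted subtree with at most $KM$ edges. This proves property 3.

*Comparing the laws.* Define an auxiliary partition of $\mathcal T$ by joining two nodes when they have the same value of $\phi$ and both of their root paths map into $G_0$. Under properties 1 and 2, this is the partition given by $X$.

Condition on any $\phi$ satisfying properties 1 and 3. Take any collection of pairs of distinct nodes with equal values of $\phi$. The probability that all these pairs are joined in the auxiliary partition is $t(F)$, where $F$ is the image of the union of their root paths.

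The pattern $F$ has depth at most $K$. It is leafless, because $\phi$ is injective on edges and each leaf of the union is identified with another of its nodes. By Lemma 6, $F$ is tame. By Lemma 7, $t(F)$ is the same for both kernels. Inclusion–exclusion shows that these probabilities determine the law of the auxiliary partition.

The inputs of any network under the two kernels therefore have total variation distance $o(1)$. Write $t$ and $t'$ for the two triangle densities. Coupling the inputs and using the concentration of $c_v$ gives

$$\mathbb E|z_v-c_v|+\mathbb E'|z_v-c_v|\ge|t-t'|-o(1),$$

uniformly over networks. Some graph in one of the two distributions has at least half this error. Hence $\liminf R_K(d,S)\ge|t-t'|/2>0$. $\square$
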